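# Eigen analysis of independent sampling with concave acceptance rules, multiple tries and iterated resampling

Claude

*Autonomous unpublished manuscript*

Liu (1996) found all the eigenvalues and eigenvectors of Metropolized independent sampling on a finite set. We extend that theorem to a class of samplers with independent trials that contains every concave acceptance rule, two forms of multiple-try Metropolis sampling, and iterated sampling importance resampling. The state space is arbitrary and the importance ratio may be unbounded. The transition operator is diagonalized by a transform built from the stationary laws of auxiliary Markov chains. On a finite set with distinct ratios, the non-unit eigenvalues interlace the rejection probabilities, and their eigenvectors change sign exactly once. For Barker's rule, and for a family of rules joining it to the Metropolis rule, the solution is in closed form.

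Keywords: Barker's rule, eigen analysis, importance ratio, interlacing, Poisson equation

## 1. Introduction

The spectral decomposition of a reversible Markov chain governs both its convergence and the variance of its averages, but it is known for few Monte Carlo algorithms. One of them is Metropolized independent sampling. Liu (1996, Theorem 2.1) showed that on a finite set its non-unit eigenvalues are rejection probabilities, and gave the eigenvectors. The spectrum in the continuous case, which he conjectured, was established by Gåsemyr (2006) and Atchadé and Perron (2007), and Wang (2022) obtained exact convergence rates. Yang and Liu (2023) treated a multiple-try scheme. They showed that its spectrum on mean-zero functions lies in the essential range of the rejection probability, with equality when that probability has an atomless law.

In all these chains the density of a move depends on the two importance ratios only through the larger one. This property fails for the rule of Barker (1965), for the original multiple-try scheme, and for iterated resampling. Andrieu *et al.* (2018) bounded the convergence rate of iterated resampling. Recently, Bertholom *et al.* (2026) found the exact uniform rates of all three for atomless targets and bounded ratios. We know of no description of the rest of their spectra, or of their eigenfunctions. The earlier answer does not carry over: we shall see that for iterated resampling on a finite set with distinct ratios, none of the rejection probabilities is an eigenvalue.

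Here we give one spectral decomposition for all these schemes, on any state space. Liu's theorem is a special case.

Let $\pi$ be the target distribution on a measurable space $\mathcal X$, let $p\gg\pi$ be the trial distribution, and let $w=d\pi/dp$ be the importance ratio. Trials with $w=0$ are never accepted, so the chain lives on $\{w>0\}$. From the current state $\omega$, the schemes use independent trials $Y_1,\dots,Y_M$ from $p$ as follows.

*Single trial with a concave rule.* Let $M=1$, and let $g:(0,\infty)\to(0,1]$ be concave with $g(z)=zg(1/z)$. Accept $Y_1$ with probability $g\{w(Y_1)/w(\omega)\}$. The Metropolis rule is $g(z)=\min(1,z)$, and Barker's is $g(z)=z/(1+z)$.

*Multiple-try Metropolis sampling.* Put $W=\sum_i w(Y_i)$. Select $Y_j$ with probability $w(Y_j)/W$, and accept it with probability $\min[1,W/\{w(\omega)+T\}]$. In the *fresh* form (Liu *et al.*, 2000), $T$ is the sum of the ratios of $M-1$ further trials. In the *recycled* form (Yang and Liu, 2023), $T=W-w(Y_j)$.

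*Iterated sampling importance resampling*, or i-SIR (Andrieu *et al.*, 2010). Choose the next state among $\omega,Y_1,\dots,Y_M$ with probabilities proportional to their ratios.

Section 2 contains the general eigen analysis and a bound on variation distance. Section 3 gives the closed form for Barker's rule and its relatives. Section 4 compares efficiencies with rejection sampling, and Section 5 discusses what remains open.

## 2. Eigen analysis for independent samplers

The letters $x,y,s,t,u$ will denote positive values of the importance ratio. Let $F$ be the law of $w$ under $\pi$, so that $\int y^{-1}F(dy)\le1$. Let $S$ be the support of $F$ in $(0,\infty)$, and put $w_*=\inf S$, $w^*=\sup S$ and $J=(w_*,\infty)$.

We study Markov kernels of the form

$$K(\omega,d\omega')=r\{w(\omega)\}\,\delta_\omega(d\omega')+c\{w(\omega),w(\omega')\}\,\pi(d\omega'),\qquad r(t)=1-\int c(t,y)F(dy).\tag{1}$$

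We call $r$ the rejection probability; an accepted trial that equals the current state is not counted as a rejection. The following is assumed throughout.

**Condition A** *The function $c$ is symmetric, and for some constant $M$ and some positive non-decreasing function $\kappa$,*

$$c(x,y)=\int_y^\infty\gamma(x,s)\frac{ds}{s^2},\qquad \kappa(s)\,1(x<s)\le\gamma(x,s)\le M .$$

The table verifies this for the schemes of Section 1. In it, $R$ and $R'$ are independent, and each is the sum of the ratios of $M-1$ trials. The expressions for $c$ follow by conditioning on the selected trial; see also Bertholom *et al.* (2026, Section 2.2).

| Scheme | $c(x,y)$ | $\gamma(x,s)$ | $\kappa(s)$ |
|---|---|---|---|
| Single trial | $g(x/y)/x$ | $g'(x/s)$ | $g(1)/2$ |
| Recycled | $M\,\mathrm E\frac1{\max(x,y)+R}$ | $M\,\mathrm E\frac{s^2\,1(x<s)}{(s+R)^2}$ | $M\,\mathrm E\frac{s^2}{(s+R)^2}$ |
| Fresh | $M\,\mathrm E\frac1{\max(x+R',\,y+R)}$ | $M\,\mathrm E\frac{s^2\,1(x+R'<s+R)}{(s+R)^2}$ | $M\,\mathrm E\frac{s^2\,1(R'\le R)}{(s+R)^2}$ |
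| i-SIR | $M\,\mathrm E\frac1{x+y+R}$ | $M\,\mathrm E\frac{s^2}{(x+s+R)^2}$ | $M\,\mathrm E\frac{s^2}{(2s+R)^2}$ |

In the first row $g'$ is the right derivative. Concavity and $0<g(z)\le z$ give $0\le g'\le1$. The identity $g(z)=zg(1/z)$ gives $g'(1-)+g'(1+)=g(1)$, so $g'\ge g(1)/2$ on $(0,1)$.

Condition A implies that, for $u<y$,

$$\kappa(u)\,1(x\le u)\Big(\frac1u-\frac1y\Big)\le c(x,u)-c(x,y)\le M\Big(\frac1u-\frac1y\Big).\tag{2}$$

Thus $c$ is continuous, and $0<c(x,y)\le M/\max(x,y)$. In particular $c^2\le M^2/(xy)$, so

$$Cf(x)=\int c(x,y)f(y)F(dy)$$

defines a Hilbert–Schmidt operator on $L^2(F)$. Integrating (2) shows that $r$ is locally Lipschitz, non-decreasing, and strictly increasing on $J$. It maps $J$ onto $(r_*,1)$, where $r_*=r(w_*+)\ge0$, and it is one-to-one on $S$.

The space $L^2(\pi)$ is the orthogonal sum of three subspaces invariant under $K$:

- the constants;
- the functions with $\mathrm E_\pi(f\mid w)=0$, on which $K$ is multiplication by $r(w)$;
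- the mean-zero functions of $w$, which we identify with $\mathcal H=\{f\in L^2(F):\int f\,dF=0\}$.

Only $\mathcal H$ needs analysis. On $L^2(F)$ we have $K=r+C$, which is self-adjoint. Norms and inner products are those of $L^2(F)$, and $f_0=f-\int f\,dF$.

**Lemma 2.1** *Every non-zero real $f\in\mathcal H$ satisfies $r_*\|f\|^2<\langle f,Kf\rangle<\|f\|^2$. Hence the projection-valued spectral measure $E$ of $K$ on $\mathcal H$ is carried by $r(J)$.*

*Proof* We have

$$\|f\|^2-\langle f,Kf\rangle=\tfrac12\iint c(x,y)\{f(x)-f(y)\}^2F(dx)F(dy),\tag{3}$$

which is positive because $c>0$.

Put $\beta(y)=\lim_{x\downarrow w_*}c(x,y)$. By (2), $\beta$ is non-increasing, and strictly decreasing on $J$. By monotone convergence, $\int\beta\,dF=1-r_*$. On $S\times S$ we have $c(x,y)\le\min\{\beta(x),\beta(y)\}$, and the latter kernel is non-negative definite. Substituting it in (3) and expanding the square bounds (3) by

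$$\int f(x)^2\Big[\int\min\{\beta(x),\beta(y)\}F(dy)\Big]F(dx).$$

The bracket is at most $1-r_*$, strictly so for $x>w_*$. A non-zero function with mean zero cannot be concentrated at the single point $w_*$, and the result follows. □

### 2.1. *An auxiliary Markov chain*

For $t\in J$ define

$$q_t(y,x)=\frac{c(x,t)-c(x,y)}{r(y)-r(t)}\quad(y\ne t),\qquad q_t(t,x)=1.\tag{4}$$

This is non-negative, and $\int q_t(y,x)F(dx)=1$. It is therefore the transition density, from $y$ to $x$, of a Markov chain on the values of the ratio. Write

$$Q_tf(y)=\int q_t(y,x)f(x)F(dx),\qquad Q_t^*h(x)=\int h(y)q_t(y,x)F(dy).$$

**Lemma 2.2** *The operator $Q_t$ is compact on $L^2(F)$. The solutions of $Q_t^*h=h$ in $L^2(F)$ are the multiples of one probability density $h_t$. The version $h_t(x)=Q_t^*h_t(x)$ is continuous on $(0,\infty)$ and positive on $(0,t)$. It is positive everywhere if $c$ is strictly decreasing in each argument.*

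*Proof* Fix $s\in(w_*,t)$, so that $F(0,s]>0$. By (2),

$$|r(y)-r(t)|\ge\kappa(s)F(0,s]\,|1/y-1/t|\qquad(y\ge s).\tag{5}$$

The numerator in (4) is at most $M|1/y-1/t|$ in absolute value. For $y<s$ we have $q_t(y,x)\le c(x,y)/\{r(t)-r(s)\}$. Hence, for a constant $A_t$,

$$q_t(y,x)\le A_t\{1+c(x,y)\}\le A_t(1+M/x),\tag{6}$$

and $Q_t$ is Hilbert–Schmidt. Since $c(x,\cdot)$ is strictly decreasing on $[x,\infty)$,

$$q_t(y,x)>0\quad\text{whenever }x<\max(y,t).\tag{7}$$

As $Q_t1=1$, the Fredholm alternative gives a non-zero solution of $Q_t^*h=h$. Any real solution satisfies $|h|\le Q_t^*|h|$. The two sides have the same integral, so $|Q_t^*h|=Q_t^*|h|$ almost everywhere, and in particular at some $x<t$. By (7), $h$ then has constant sign. A solution with integral zero must therefore vanish, so the solution space has dimension one.

Continuity follows from (6) by dominated convergence, and positivity on $(0,t)$ from (7). If $c$ is strictly decreasing, then $q_t>0$ everywhere. □

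For a function $f$ on $(0,\infty)$, put

$$D_tf(y)=\frac{f(y)-f(t)}{r(y)-r(t)}\quad(y\neq t),\qquad D_tf(t)=0.$$

When $D_tf\in L^2(F)$, we define

$$\hat f(t)=\int D_tf(y)\,h_t(y)\,F(dy).\tag{8}$$

If $f$ is a Lipschitz function of $r$, then $\hat f(t)$ is defined for every $t\in J$.

**Lemma 2.3** *If $D_tf\in L^2(F)$, there is $\xi\in\mathcal H$ such that*

$$f_0-\hat f(t)\,r_0=\{K-r(t)\}\xi .\tag{9}$$

*Proof* The function $D_tf-\hat f(t)$ is orthogonal to $h_t$. By Lemma 2.2 and the Fredholm alternative, the Poisson equation

$$D_tf-\hat f(t)=\eta-Q_t\eta$$

has a solution $\eta\in L^2(F)$. Multiplying by $r(y)-r(t)$ and using (4) gives

$$f(y)-f(t)-\hat f(t)\{r(y)-r(t)\}=\{r(y)-r(t)\}\eta(y)+C\eta(y)-C\eta(t).$$

This also holds at $y=t$, where both sides vanish. The right side is $\{K-r(t)\}\eta$ minus a constant. Centring commutes with $K$, so (9) holds with $\xi=\eta_0$. □

### 2.2. *Solution for eigenvalues and eigenfunctions*

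Let $\rho$ be the spectral measure of the centred rejection probability, written on the scale of the ratio:

$$\rho(B)=\|E\{r(B)\}r_0\|^2,\qquad B\subset J.$$

**Theorem 2.1** *Let $K$ have the form (1) and satisfy Condition A.*

(a) *There is a unitary map $U:\mathcal H\to L^2(\rho)$ with*

$$(UKf)(t)=r(t)\,(Uf)(t).$$

*For $f\in L^2(F)$, we have $Uf_0(t)=\hat f(t)$ at $\rho$-almost every $t$ for which $D_tf\in L^2(F)$. This determines $U$.*

(b) *Every eigenvalue of $K$ on $\mathcal H$ is simple and equals $r(t)$ for some $t\in J$. The number $r(t)$ is an eigenvalue if and only if*

$$\{r(y)-r(t)\}\,v(y)=h_t(y)\tag{10}$$

*has a solution $v=v_t\in\mathcal H$. In that case $v_t$ is the eigenfunction and $\rho\{t\}=\|v_t\|^{-2}$. Moreover, $F$-almost everywhere, $v_t<0$ on $(0,t)$ and $v_t\ge0$ on $[t,\infty)$. For $t\notin S$ the criterion is*

$$\Psi(t):=\int\frac{h_t(y)}{r(y)-r(t)}F(dy)=0.\tag{11}$$

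(c) *The essential spectrum of $K$ on $\mathcal H$ is the set of accumulation points of $r(S)$. No $t>w^*$ gives an eigenvalue. If $a<b$ belong to $S$ and $(a,b)\cap S=\emptyset$, then at most one $t\in(a,b]$ gives an eigenvalue. Exactly one does if $a$ and $b$ are both atoms of $F$.*

*Proof* (a) We first show that $r_0$ is a cyclic vector. Let $\mathcal H_1$ be the closed span of $\{K^nr_0:n\ge0\}$. Take $f$ to be a Lipschitz function of $r$, and let $f^\perp$ be the component of $f_0$ orthogonal to $\mathcal H_1$. Projecting (9) shows that $f^\perp$ lies in the range of $K-\lambda$ for every $\lambda\in(r_*,1)$. With $\Delta_\epsilon=[\lambda-\epsilon,\lambda+\epsilon]$, it follows that

$$\|E(\Delta_\epsilon)f^\perp\|^2=O(\epsilon^2)$$

for each such $\lambda$. The distribution function of the measure $\|E(\cdot)f^\perp\|^2$ thus has derivative zero throughout $(r_*,1)$. By Lemma 2.1, $f^\perp=0$. (This step is a form of a theorem of Putnam, 1971.)

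Since $r$ is one-to-one on $S$, Lipschitz functions of $r$ are dense in $L^2(F)$. Hence $\mathcal H_1=\mathcal H$. The spectral theorem now gives a unitary $U$ that carries $K$ to multiplication by $r$ and has $Ur_0=1$.

To identify $U$, take $f\in L^2(F)$. Let $\tilde\rho$ be the image of $\rho$ under $r$, and put $\phi=(Uf_0)\circ r^{-1}$. If $D_tf\in L^2(F)$ and $\lambda=r(t)$, then (9) gives

$$\frac1{\tilde\rho(\Delta_\epsilon)}\int_{\Delta_\epsilon}|\phi-\hat f(t)|^2d\tilde\rho\le\frac{\epsilon^2\|\xi\|^2}{\tilde\rho(\Delta_\epsilon)}.$$

For $\tilde\rho$-almost every $\lambda$, the ratio $\epsilon/\tilde\rho(\Delta_\epsilon)$ has a finite limit, and the $\tilde\rho$-average of $\phi$ over $\Delta_\epsilon$ tends to $\phi(\lambda)$. These are the differentiation theorems for Radon measures (Evans and Gariepy, 1992, Sections 1.6–1.7). At such points the right side tends to zero, so $\phi(\lambda)=\hat f(t)$. The density noted above shows that this formula determines $U$.

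(b) By Lemma 2.1, all eigenvalues lie in $r(J)$. For $v\in\mathcal H$,

$$Cv(x)=\int\{c(x,y)-c(x,t)\}v(y)F(dy),$$

and therefore

$$\{K-r(t)\}v=(I-Q_t^*)\big[\{r-r(t)\}v\big].$$

Multiplication by $r-r(t)$ is one-to-one on $\mathcal H$. Lemma 2.2 now gives simplicity and the criterion (10). If $t\notin S$, then $r-r(t)$ is bounded away from zero on $S$. So $h_t/\{r-r(t)\}\in L^2(F)$, and only the mean-zero condition (11) remains.

Integrating (10) gives $\langle r_0,v_t\rangle=1$. Consequently $\rho\{t\}=\|v_t\|^{-2}$ and $Uv_t=1_{\{t\}}/\rho\{t\}$, so that

$$Uf(t)=\langle f,v_t\rangle\qquad(f\in\mathcal H).\tag{12}$$

The signs of $v_t$ away from $t$ follow from (10) and Lemma 2.2. If $F\{t\}>0$, then (10) forces $h_t(t)=0$. By (7), $h_t$ then vanishes almost everywhere on $(t,\infty)$. Since $v_t$ has mean zero,

$$F\{t\}>0\ \Longrightarrow\ v_t=0\text{ on }(t,\infty)\text{ and }v_t(t)>0.\tag{13}$$

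(c) The operator $C$ is compact and $\mathcal H$ has codimension one. By Weyl's theorem, the essential spectrum is that of multiplication by $r$ on $L^2(F)$. As $r$ is one-to-one on $S$, this is the set of accumulation points of $r(S)$. For $t>w^*$ we have $\Psi(t)<0$, so $r(t)$ is not an eigenvalue.

An eigenfunction with $t\in(a,b]$ is negative on $(0,a]$ and non-negative on $[b,\infty)$. Two such functions have a positive inner product, so they cannot belong to different eigenvalues.

Finally, let $a$ and $b$ be atoms, and put $f=1_{\{a\}}$ and $e=1_{\{b\}}$. By (a),

$$\int Uf_0\,Ue_0\,d\rho=\langle f_0,e_0\rangle=-F\{a\}F\{b\}<0.$$

For $\rho$-almost every $t\notin[a,b]$, the integrand equals

$$\frac{F\{a\}F\{b\}\,h_t(a)h_t(b)}{\{r(a)-r(t)\}\{r(b)-r(t)\}}\ge0.$$

If $\rho$ has an atom at $a$, then $Ue_0(a)=0$ by (12) and (13). Hence $\rho(a,b]>0$. There is no essential spectrum strictly between $r(a)$ and $r(b)$, so $\rho$ has an atom in $(a,b]$. □

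The shape of (10) is familiar from the singular eigenfunctions of transport theory (Case, 1960). Equation (11) resembles the secular equation for a rank-one change of a diagonal matrix (Golub, 1973). Here $C$ may have any rank, and the factor $h_t$ accounts for this.

**Corollary 2.1** *Let $\mathcal X=\{1,\dots,m\}$ with $w_1>\dots>w_m>0$. The non-unit eigenvalues of $K$ satisfy*

$$r(w_1)\ge\lambda_1>r(w_2)\ge\lambda_2>\dots>r(w_{m-1})\ge\lambda_{m-1}>r(w_m).$$

*The eigenvector of $\lambda_k$ can be taken non-negative on $\{1,\dots,k\}$ and negative elsewhere. If $c$ is strictly decreasing in each argument, as for i-SIR, all the inequalities are strict. Then $\lambda_k=r(t_k)$, where $t_k$ is the only root of (11) in $(w_{k+1},w_k)$.*

*Proof* Apply (b) and (c) to each pair $w_{k+1}<w_k$. In the strictly decreasing case $h_t(t)>0$, so (10) has no solution when $t$ is an atom. □

Ties cause no difficulty. One applies the corollary to the distinct values of $w$, and a value $y$ shared by $n$ states contributes $n-1$ further copies of the eigenvalue $r(y)$.

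**Example 2.1** Suppose $c(x,y)$ depends only on $\max(x,y)$, as for the Metropolis rule and the recycled multiple-try scheme. Then

$$\int_{y<t}\{c(x,y)-c(x,t)\}F(dy)=\{r(t)-r(x)\}^+,$$

which says that $h_t\propto\{r(t)-r\}^+$. Thus $\Psi<0$ off $S$, and the spectrum on $\mathcal H$ lies in the closure of $r(S)$. In the setting of Corollary 2.1, equation (10) at $t=w_k$ is solved by a multiple of

$$(0,\dots,0,\ \pi_{k+1}+\dots+\pi_m,\ -\pi_k,\dots,-\pi_k),$$

with $k-1$ zeros, and $\lambda_k=r(w_k)$. For the Metropolis rule this is Theorem 2.1 of Liu (1996).

### 2.3. *Continuous spectrum*

Theorem 2.1 gives the atoms of $\rho$. We next find its density. To avoid a clash with the target, write $\varpi=3.14159\ldots$. For a finite measure $\mu$ on the line, put

$$\mu'(\lambda)=\lim_{\epsilon\downarrow0}\frac{\mu(\Delta_\epsilon)}{2\epsilon},\qquad P_\epsilon\mu(\lambda)=\frac\epsilon\varpi\int\frac{\mu(d\zeta)}{(\zeta-\lambda)^2+\epsilon^2}.$$

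We use the classical theorems of Fatou and de la Vallée Poussin. First, $P_\epsilon\mu(\lambda)\to\mu'(\lambda)$ wherever $\mu'(\lambda)$ exists in $[0,\infty]$. Second, $\mu'$ is Lebesgue-almost everywhere the density of the absolutely continuous part of $\mu$, and is infinite almost everywhere for the singular part.

Let $\tilde F$ and $\tilde\rho$ be the images of $F$ and $\rho$ under $r$.

**Theorem 2.2** *Suppose $c$ is strictly decreasing in each argument. Let $B\subset(r_*,1)$ be a Borel set on which $\tilde F'$ exists and $0<\tilde F'<\infty$. Then $\tilde\rho$ is absolutely continuous on $B$. At Lebesgue-almost every $\lambda=r(t)\in B$ its density is*

$$\tilde\rho'(\lambda)=\tilde F'(\lambda)\,\lim_{\epsilon\downarrow0}\Big|\int\frac{h_t(y)F(dy)}{r(y)-\lambda-i\epsilon}\Big|^{-2}.$$

*Proof* Fix $\lambda=r(t)\in B$. Then $F\{t\}=0$ and $h_t(t)>0$. Put

$$z=\lambda+i\epsilon,\qquad \phi_\epsilon=\frac{h_t}{r-z},\qquad \Psi_\epsilon=\int\phi_\epsilon\,dF.$$

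The function $h_t$ is square-integrable and continuous at $t$, so Fatou's theorem gives

$$\epsilon\|\phi_\epsilon\|^2\to\varpi\tilde F'(\lambda)h_t(t)^2,\qquad \operatorname{Im}\Psi_\epsilon\to\varpi\tilde F'(\lambda)h_t(t)>0.\tag{14}$$

The functions $\sqrt\epsilon\,\phi_\epsilon$ are bounded in $L^2(F)$ and tend to zero almost everywhere, so they tend to zero weakly. Hence $\sqrt\epsilon\,\Psi_\epsilon\to0$ and, by compactness, $\sqrt\epsilon\,\|Q_t^*\phi_\epsilon\|\to0$.

By (4), $C\phi_\epsilon=\Psi_\epsilon c(\cdot,t)-Q_t^*[(r-\lambda)\phi_\epsilon]$. Since $(r-\lambda)\phi_\epsilon=h_t+i\epsilon\phi_\epsilon$, we obtain

$$(K-z)\phi_\epsilon=\Psi_\epsilon\,c(\cdot,t)-i\epsilon\,Q_t^*\phi_\epsilon.\tag{15}$$

For $f=c(\cdot,t)$ we have $D_tf=-q_t(\cdot,t)$ almost everywhere. This is bounded by (6), and $\hat f(t)=-h_t(t)$. Lemma 2.3 gives

$$c(\cdot,t)=\text{constant}-h_t(t)\,r_0+(K-\lambda)\xi.$$

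Substitute this in (15) and apply $\sqrt\epsilon\,(K-z)^{-1}$. The operators $\epsilon(K-z)^{-1}$ and $(K-\lambda)(K-z)^{-1}$ have norm at most one, and $(K-z)^{-1}1=1/(1-z)$ stays bounded. Therefore

$$\big\|\sqrt\epsilon\,\phi_\epsilon+h_t(t)\,\Psi_\epsilon\sqrt\epsilon\,(K-z)^{-1}r_0\big\|\to0.$$

Now $\epsilon\|(K-z)^{-1}r_0\|^2=\varpi P_\epsilon\tilde\rho(\lambda)$, so (14) yields

$$|\Psi_\epsilon|^2P_\epsilon\tilde\rho(\lambda)\to\tilde F'(\lambda).$$

Also by (14), $|\Psi_\epsilon|$ stays away from zero. Thus $P_\epsilon\tilde\rho(\lambda)$ is bounded as $\epsilon\downarrow0$ at every $\lambda\in B$, and the singular part of $\tilde\rho$ gives $B$ no mass. Fatou's theorem gives the formula. □

For i-SIR, $r(t)=\mathrm E\{t/(t+W)\}$ has a positive continuous derivative. Suppose $F$ has a density that is positive and continuous on $(w_*,w^*)$. Theorems 2.1 and 2.2 then show that the spectrum on $\mathcal H$ is the interval $[r_*,r(w^*)]$, with $r(\infty)=1$, and is purely absolutely continuous. The end points carry no mass, by Lemma 2.1 and the signs in Theorem 2.1(b).

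### 2.4. *Total variation bound for convergence*

Let $p^{(n)}$ be the law of the $n$th state $X_n$ when $X_0\sim p$, and put $\ell(y)=1/y$.

**Theorem 2.3** *If $p(w>0)=1$ and $\mathrm E_p(1/w)<\infty$, then*

$$4\|p^{(n)}-\pi\|_{\mathrm{TV}}^2\le\operatorname{var}_\pi\Big(\frac{dp^{(n)}}{d\pi}\Big)=\int r(t)^{2n}\,\hat\ell(t)^2\rho(dt).$$

*Moreover, $w(X_n)$ is stochastically non-decreasing in $n$.*

*Proof* By assumption $\ell\in L^2(F)$, so (5) gives $D_t\ell\in L^2(F)$ for all $t\in J$. By reversibility, $dp^{(n)}/d\pi=K^n\ell$. The display follows from the Cauchy–Schwarz inequality and Theorem 2.1(a).

If $f$ is a non-decreasing Lipschitz function of $r$, then (8) gives $\hat f\ge0\ge\hat\ell$. Hence

$$\mathrm Ef\{w(X_n)\}-\int f\,dF=\int r^n\hat f\hat\ell\,d\rho$$

is non-decreasing in $n$. Such functions approximate the indicators $1(y>s)$ boundedly and pointwise on $S$. □

Liu (1996, Theorem 2.2) bounds the variation distance by averaging chi-squared distances over the starting state. By convexity, such an average is never smaller than the exact value above.

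## 3. Closed form solution for Barker's rule

For $\theta>1$, consider the single-trial sampler with

$$g(z)=\frac{z^\theta-z}{z^\theta-1},\qquad c(x,y)=\frac{x^{\theta-1}-y^{\theta-1}}{x^\theta-y^\theta},\tag{16}$$

both extended by continuity. Barker's rule is $\theta=2$, and the Metropolis rule is the limit $\theta\to\infty$. The rules with $\theta\ge2$ were introduced by Agrawal *et al.* (2023).

Put $\tau=1-1/\theta$. Then $c(x,y)$ is the divided difference of $\zeta\mapsto\zeta^\tau$ at $x^\theta$ and $y^\theta$. The identity $\zeta^\tau\propto\int_0^\infty s^{\tau-1}\zeta/(\zeta+s)\,ds$ gives

$$c(x,y)\propto\int_0^\infty\frac{s^\tau\,ds}{(x^\theta+s)(y^\theta+s)}.$$

So $c$ is strictly decreasing in each argument, and $\partial_x\partial_yc=-g''(y/x)/x^3$ is positive. Thus $g$ is concave and Condition A holds.

Define

$$G(z)=\int\frac{F(dy)}{y^\theta-z},\qquad Vf(t)=\int\frac{f(y)-f(t)}{y^\theta-t^\theta}F(dy).$$

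**Theorem 3.1** *For the rule (16) there is a unique measure $\sigma$ on $J$ such that*

$$\int\frac{\sigma(dt)}{|t^\theta-z|^2}=\frac{\operatorname{Im}\{-1/G(z)\}}{\operatorname{Im}z}-1\qquad(\operatorname{Im}z>0).\tag{17}$$

*The map $V$ extends from the centred Lipschitz functions of $r$ to a unitary map from $\mathcal H$ onto $L^2(\sigma)$, which carries $K$ to multiplication by $r(t)$. The eigenfunctions in $\mathcal H$ are the multiples of those functions $y\mapsto1/(y^\theta-t^\theta)$ that belong to $\mathcal H$, with eigenvalues $r(t)$.*

*In particular, on a finite set with $w_1>\dots>w_m>0$,*

$$\lambda_k=r(t_k),\qquad v_k(j)\propto\frac1{w_j^\theta-t_k^\theta},$$

*where $t_k$ is the root of $\sum_j\pi_j/(w_j^\theta-t^\theta)=0$ in $(w_{k+1},w_k)$.*

*Proof* Since $h_t(t)>0$, no atom of $F$ gives an eigenvalue. The atoms of $F$ therefore form a $\rho$-null set. For any other $t\in J$, let

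$$h(y)=\frac{r(y)-r(t)}{y^\theta-t^\theta},\qquad Z_t=\int h\,dF.$$

The function $h$ is positive and bounded on $S\setminus\{t\}$. A second divided difference is symmetric in its arguments, so for $x\ne t$,

$$Q_t^*h(x)=\int\frac{c(x,t)-c(x,y)}{y^\theta-t^\theta}F(dy)=\int\frac{c(y,t)-c(y,x)}{x^\theta-t^\theta}F(dy)=h(x).$$

Thus $h_t=h/Z_t$ and $\hat f(t)=Vf(t)/Z_t$. With $\sigma(dt)=Z_t^{-2}\rho(dt)$, Theorem 2.1 and Corollary 2.1 give every assertion except (17).

For (17), take $f(y)=1/(y^\theta-z)$. Then $D_tf$ is bounded by (5), and

$$Vf(t)=-\frac{G(z)}{t^\theta-z},\qquad \|f_0\|^2=\frac{\operatorname{Im}G(z)}{\operatorname{Im}z}-|G(z)|^2.$$

Equating $\|f_0\|^2$ with $\int|Vf|^2d\sigma$ gives (17). Uniqueness follows from Stieltjes inversion. □

The pair $(V,\sigma)$ is familiar from rank-one perturbation theory (Donoghue, 1965; Golub, 1973), where it diagonalizes the compression to $\mathcal H$ of multiplication by $y^\theta$. What Theorem 3.1 adds is that the same pair diagonalizes the sampler.

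**Example 3.1** Let $p$ be uniform on $(0,1)$ and let $\pi$ have density $2\omega$. This is a continuous version of Liu's Example 2.1. Under $\pi$, $w^2$ is uniform on $(0,4)$. For Barker's rule,

$$r(t)=\frac t2\log\Big(1+\frac2t\Big),\qquad G(z)=\frac14\log\frac{z-4}{z}.$$

The spectrum on $\mathcal H$ is $[0,\log2]$, compared with $[0,1/2]$ for the Metropolis rule. In the variable $s=t^2\in(0,4)$, the measure $\sigma$ has density

$$\frac{4}{\log^2\{(4-s)/s\}+\varpi^2}.$$

## 4. Comparing the samplers with rejection sampling

Decompose a real $f\in L^2(\pi)$ as $\mathrm E_\pi f+f_1(w)+f_2$, where $f_1\in\mathcal H$ and $\mathrm E_\pi(f_2\mid w)=0$. For a stationary chain, Theorem 2.1 gives

$$\operatorname{cov}\{f(X_0),f(X_n)\}=\int r^n(Uf_1)^2d\rho+\int r(w)^nf_2^2\,d\pi.$$

These covariances are non-negative. Summing them, the asymptotic variance of the sample mean, finite or not, is

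$$\int\frac{1+r}{1-r}(Uf_1)^2d\rho+\int\frac{1+r(w)}{1-r(w)}f_2^2\,d\pi.$$

Its supremum over $f$ of unit variance is $(1+\lambda^*)/(1-\lambda^*)$, where $\lambda^*$ is the top of the spectrum on mean-zero functions.

Suppose $w^*$ is finite and not isolated in $S$. Theorem 2.1(c) gives $\lambda^*=r(w^*)$, in agreement with the rates of Bertholom *et al.* (2026). For i-SIR, Jensen's inequality gives

$$1-r(w^*)=\mathrm E\frac{W}{w^*+W}\le\frac{M}{w^*+M}.$$

Its worst-case asymptotic variance, multiplied by the $M$ trials used at each step, is therefore at least $2w^*+M$. The corresponding figure is $2w^*-1$ for the Metropolis rule and $w^*$ for rejection sampling with the best envelope constant.

On a finite set with distinct ratios, the formula $\lambda^*=r(w^*)$ fails for i-SIR. Corollary 2.1 gives instead $\lambda^*=r(t_1)<r(w_1)$.

## 5. Discussion

Liu's eigen analysis rests on a triangular matrix, which only a few samplers possess. The argument here replaces it by monotonicity, which makes (4) a transition density. The stationary law of that chain gives the eigenfunctions, and its Poisson equation shows that the expansion is complete.

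We obtained $h_t$ in closed form for the Metropolis rule, the recycled multiple-try scheme and the family (16). For i-SIR and the fresh multiple-try scheme with $M\ge2$, it is characterized only as the stationary density of (4). For those two schemes we also have no formula for a possible singular continuous part of $\rho$. Acceptance rules that violate Condition A are not covered.

## References

Agrawal, S., Vats, D., Łatuszyński, K. and Roberts, G. O. (2023) Optimal scaling of MCMC beyond Metropolis. *Advances in Applied Probability*, **55**, 492–509.

Andrieu, C., Doucet, A. and Holenstein, R. (2010) Particle Markov chain Monte Carlo methods (with discussion). *Journal of the Royal Statistical Society* B, **72**, 269–342.

Andrieu, C., Lee, A. and Vihola, M. (2018) Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, **24**, 842–72.

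Atchadé, Y. F. and Perron, F. (2007) On the geometric ergodicity of Metropolis–Hastings algorithms. *Statistics*, **41**, 77–84.

Barker, A. A. (1965) Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Australian Journal of Physics*, **18**, 119–33.

Bertholom, F., Douc, R. and Roueff, F. (2026) Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Case, K. M. (1960) Elementary solutions of the transport equation and their applications. *Annals of Physics*, **9**, 1–23.

Donoghue, W. F. (1965) On the perturbation of spectra. *Communications on Pure and Applied Mathematics*, **18**, 559–79.

Evans, L. C. and Gariepy, R. F. (1992) *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

Gåsemyr, J. (2006) The spectrum of the independent Metropolis–Hastings algorithm. *Journal of Theoretical Probability*, **19**, 152–65.

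Golub, G. H. (1973) Some modified matrix eigenvalue problems. *SIAM Review*, **15**, 318–34.

Liu, J. S. (1996) Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, **6**, 113–19.

Liu, J. S., Liang, F. and Wong, W. H. (2000) The multiple-try method and local optimization in Metropolis sampling. *Journal of the American Statistical Association*, **95**, 121–34.

Putnam, C. R. (1971) Ranges of normal and subnormal operators. *Michigan Mathematical Journal*, **18**, 33–6.

Wang, G. (2022) Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli*, **28**, 2012–33.

Yang, X. and Liu, J. S. (2023) Convergence rate of multiple-try Metropolis independent sampler. *Statistics and Computing*, **33**, 79.
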